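\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\def\hatotimes{\mathbin{\hat\otimes}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\uu}{\mathbf u}
\newcommand{\len}{\mathsf{len}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\title[Optimal exponents for robust mean-field control]{Optimal running-time exponents for robust mean-field control under the Strong Exponential Time Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
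In this article, we study how fast the optimal $Q$-function of a mean-field control problem with Wasserstein uncertainty in the common noise can be computed. For finite state and action spaces $S$ and $A$, the method of Lauri\`ere, Neufeld and Park reaches accuracy $\varepsilon$ with a table of order $\varepsilon^{-(|S||A|-1)}$ entries. In their setting, we fix $|S|\ge3$, $|A|$, the discount factor and a positive radius, take the common-noise model as input, and allow any polynomial dependence on its size. Assuming the randomized Strong Exponential Time Hypothesis, we prove that no algorithm has a smaller running-time exponent. This holds for a single value of a fully known model whose agents interact only through one threshold term in the reward. For concave lifted rewards, the exponent $(|S|-1)/2$ is attainable. Under the same hypothesis it is optimal even for agents that do not interact, although their exponent without uncertainty is zero.
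\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Mean-field control (MFC) describes a planner who steers a large population of cooperating agents. If a common noise hits all agents at once, their distribution is random, and the planner faces a Markov decision process on a space of probability measures \cite{CLT,MP}. Lauri\`ere, Neufeld and Park \cite{LNP25,LNP26} allow the law of this noise to be uncertain. At every step, nature chooses it from the Wasserstein ball
\[
\mathcal B:=\{p\in\mathcal P(E^0):W_q(p,\widehat p)\le m\}
\]
around a reference law $\widehat p$ on the common-noise space $E^0$. The optimal $Q$-function solves
\begin{equation}\label{eq:Q}
Q^*(\mu,\pi)=\overline r(\mu\hatotimes\pi)+\beta\min_{p\in\mathcal B}\sum_{e\in E^0}p(e)\max_{\pi'}Q^*\big(\overline{\mathrm F}(\mu\hatotimes\pi,e),\pi'\big).
\end{equation}
Here $\mu$ is a law on the finite state space $S$, $\pi$ is a kernel from $S$ to the finite action space $A$, and $\mu\hatotimes\pi$ is their joint law. The maps $\overline r$ and $\overline{\mathrm F}$ are the lifted reward and transition, and $\beta$ is the discount factor.

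The robust $Q$-learning algorithm of \cite{LNP26} quantizes both arguments of $Q^*$. Its error bound is linear in the two meshes \cite[Theorem~2.15]{LNP26}, so accuracy $\varepsilon$ calls for a table with order
\begin{equation}\label{eq:table}
\varepsilon^{-(|S|-1)}\cdot\varepsilon^{-|S|(|A|-1)}=\varepsilon^{-(|S||A|-1)}
\end{equation}
entries. No sharper analysis of the stochastic iteration can remove this cost, because every entry has to be visited.

Two questions follow. Is \eqref{eq:table} the cost of the method or of the problem? And how much of it is caused by the uncertainty, as opposed to the interaction between agents? The classical lower-bound argument hides a small bump in an unknown function, and it says nothing once the model is written down. We therefore give the algorithm the whole model and ask for just one value of $Q^*$. We fix $S$, $A$, $\beta\in(0,1)$, $m$, $q$ and the reward. The input contains $E^0$, $\widehat p$ and the transition probabilities. We seek the least $\kappa$ for which time $\varepsilon^{-\kappa}$, times a polynomial in the input length, is enough. All our lower bounds assume the randomized Strong Exponential Time Hypothesis (SETH).

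First, we show that \eqref{eq:table} is the cost of the problem. For $|S|\ge3$ and every $m>0$, there is a reward with a single threshold interaction whose exponent is exactly $|S||A|-1$ (Theorem~\ref{thm:threshold}). At the level of exponents, one entry is as expensive as the whole table, and neither the state factor nor the policy factor in \eqref{eq:table} can be reduced.

Second, we show that uncertainty alone produces a curse of dimensionality. If the agents do not interact and $m=0$, the problem is a finite Markov decision process, and its exponent is $0$. For $|S|\ge3$ and every $m>0$, the worst-case exponent of non-interacting agents is exactly $(|S|-1)/2$ (Theorem~\ref{thm:concave}). The lower bound needs no control at all, while the upper bound holds for every concave lifted reward. Both exact lower bounds use a Dirac reference law. For the uniform reference law and $|S|\ge6$, the exponent of non-interacting agents is still at least $(|S|-4)/2$ (Theorem~\ref{thm:uniform}).

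An exact exponent leaves no spare dimension: each of the available coordinates must carry its full share of a truth assignment. This creates two difficulties. No state is left to count time or to accumulate a cost, so we let a concave potential force nature through a prescribed graph and carry out the computation in a small perturbation of that motion. Moreover, one transition compresses the $|S||A|-1$ coordinates of a state--action law into $|S|-1$. We use residues modulo distinct primes so that each clause can still be read after a suitable compression.

\subsection{Related literature}
The quantization in \cite{LNP26} follows \cite{CLT}, and the dynamic programming principle behind \eqref{eq:Q} is proved in \cite{LNP25}. The article \cite{LNP26} contains no lower bound. Chow and Tsitsiklis \cite{CT} prove tight bounds for Lipschitz dynamic programming when the data are accessible only through an oracle. For convex multistage problems with $d$-dimensional states, Zhang and Sun \cite{ZS} bound the iteration exponent of dual dynamic programming between $d/2-1$ and $d$. Their lower bound concerns that family of algorithms.

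For uncontrolled, non-interacting agents, nature in \eqref{eq:Q} acts as a controller who cannot see the individual state. Problems of this kind are known to be intractable when the number of states grows \cite{PT}, and exact questions about them are undecidable \cite{MHC,Rote}. Robust Markov decision processes with non-rectangular uncertainty are also intractable \cite{WKR}. These results do not determine the exponent of $1/\varepsilon$ for a fixed number of states, and we know of no earlier work that does so for robust MFC.

Several of our tools are borrowed. Lemma~\ref{lem:sum} is a vector form of the reduction of Abboud, Bringmann, Hermelin and Shabtay \cite{ABHS}, which rests on Behrend's construction \cite{Beh}. Encoding assignments by residues goes back to Stockmeyer and Meyer \cite{SM}, and turning small linear maps into stochastic matrices goes back to Turakainen \cite{Tur}. Telescoping potentials are familiar from reward shaping \cite{NHR}. Our upper bound for concave rewards uses Moreau's envelope \cite{Mor}. That convexity halves the approximation exponent is classical \cite{Dud}, and has been used in geometric data structures \cite{AFM} and in max-plus methods \cite{GMQ}. We include this upper bound to show that the lower bound is sharp. The main new steps are Lemma~\ref{lem:crt} and Proposition~\ref{pro:embed}.

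\subsection{Outline of the article}
Section~\ref{sec:main} defines the computational problem and states the theorems. Section~\ref{sec:red} turns Boolean formulas into games, and these games into robust MFC problems. Section~\ref{sec:proof} proves the theorems.

\section{Optimal exponents for robust mean-field control}\label{sec:main}

\subsection{Optimal $Q$-function}
Let $S=\{s_1,\dots,s_n\}$ with $n\ge2$, and put
\[
d:=n-1,\qquad D:=n(|A|-1),\qquad \nu:=d+D=|S||A|-1.
\]
A reward $r(s,a,\Lambda)$, where $\Lambda\in\mathcal P(S\times A)$, has the lift $\overline r(\Lambda):=\sum_{s,a}r(s,a,\Lambda)\Lambda(s,a)$.

\begin{assumption}\label{as:model}
\begin{itemize}
\item[(i)] $E^0$ is a finite subset of a Euclidean space, and there are kernels $P_e$ from $S\times A$ to $S$ such that $\overline{\mathrm F}(\Lambda,e)=\Lambda P_e$.
\item[(ii)] $\overline r$ is $L_r$-Lipschitz for the $\ell^1$-norm. At rational points it can be evaluated within $2^{-j}$ in time polynomial in $j$ and in the length of the argument.
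\item[(iii)] $\beta\in(0,1)$ and $m\ge0$ are rational, and $q\in\mathbb N$.
\end{itemize}
\end{assumption}

\begin{remark}\label{rem:class}
Condition (i) follows from the standing hypotheses of \cite{LNP26}. There, the idiosyncratic noise takes finitely many values, and \cite[Assumption~2.2(i)]{LNP26} makes the next individual state continuous in $\Lambda$ for each value of positive probability. A continuous map from a simplex to the finite set $S$ is constant.

Conversely, any kernels $P_e$ can be realized with a finite idiosyncratic noise, by cutting $[0,1]$ at all their cumulative probabilities. Take $S$ and $A$ to be standard bases of Euclidean spaces. In our hard instances the points of $E^0$ are at distance at least $1$ from each other, so \cite[Assumption~2.2(i)]{LNP26} holds with $C_{\mathrm F}=\sqrt2$. These instances therefore satisfy the conditions on the model in \cite[Theorem~2.15]{LNP26} whenever $\beta<1/3$.
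\end{remark}

For continuous $v:\mathcal P(S)\to\R$, define
\[
G_v(\Lambda):=\overline r(\Lambda)+\beta\min_{p\in\mathcal B}\sum_e p(e)v(\Lambda P_e),\qquad
\mathcal Tv(\mu):=\max_\pi G_v(\mu\hatotimes\pi).
\]
The operator $\mathcal T$ is a $\beta$-contraction. Let $v^*$ be its fixed point and $G^*:=G_{v^*}$, so that $Q^*(\mu,\pi)=G^*(\mu\hatotimes\pi)$.

\begin{lemma}\label{lem:reg}
Under Assumption~\ref{as:model}, $v^*$ and $G^*$ are Lipschitz for the $\ell^1$-norm with constant $L:=L_r/(1-\beta)$. They are concave if $\overline r$ is concave. Changing every row of every $P_e$ by at most $\delta$ in $\ell^1$ changes $G^*$ by at most $L\delta/(1-\beta)$.
\end{lemma}

\begin{proof}
Kernels do not increase $\ell^1$-distances, and $L_r+\beta L=L$. Thus $G_v$ and $\mathcal Tv$ are $L$-Lipschitz if $v$ is. If $v$ and $\overline r$ are concave, then $G_v$ is a minimum of concave functions. Moreover, $\mathcal Tv(\mu)$ is its maximum under the linear constraint that $\Lambda$ has marginal $\mu$, so $\mathcal Tv$ is concave. Both properties pass to $v^*=\lim_t\mathcal T^t0$. Finally, the perturbed function $\widetilde G^*$ satisfies $\|\widetilde G^*-G^*\|_\infty\le\beta\|\widetilde G^*-G^*\|_\infty+\beta L\delta$.
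\end{proof}

\subsection{Computational problem}

\begin{definition}\label{dfn:exp}
Fix $S,A,\beta,m,q$ and $r$. An \emph{instance} consists of $E^0$, $\widehat p$, $(P_e)_{e\in E^0}$, $\mu$, $\pi$ and $\varepsilon\in(0,1)$, all given by rational numbers. Its binary length is denoted by $\len$. A number $\kappa\ge0$ is \emph{attainable} if, for some constant $C$, a randomized algorithm on a random-access machine runs in time $O(\len^C\varepsilon^{-\kappa})$ and returns $Q^*(\mu,\pi)$ within $\varepsilon$ with probability at least $2/3$. We write $\kappa^*(r,m)$ for the infimum of the attainable numbers.
\end{definition}

Since $\varepsilon$ is part of the input, the factor $\len^C$ absorbs powers of $\log(1/\varepsilon)$. We use the randomized form of the hypothesis of Impagliazzo and Paturi \cite{IP}.

\begin{assumption}[SETH]\label{as:seth}
For every $\delta>0$ there is $w\ge3$ such that no bounded-error randomized algorithm decides satisfiability of $w$-CNF formulas with $N$ variables in time $O(2^{(1-\delta)N})$.
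\end{assumption}

\subsection{Main theorems}
Let $\Lambda_S$ be the state marginal of $\Lambda$. For an affine function $\ell$ on $\mathcal P(S)$, put
\[
r_0(s):=\mathbf 1_{\{s=s_1\}}-\tfrac1n,\qquad r_\ell(s,\Lambda):=r_0(s)+\max\{\ell(\Lambda_S),0\}.
\]
Under $r_0$, the agents do not interact. Under $r_\ell$, they receive a bonus when one population average exceeds a threshold.

\begin{theorem}\label{thm:threshold}
Suppose that Assumption~\ref{as:model} holds.
\begin{itemize}
\item[(i)] The exponent $|S||A|-1$ is attained by a deterministic algorithm.
\item[(ii)] Let $|S|\ge3$ and $m>0$, and assume SETH. There is an affine function $\ell$, depending only on $|S|,\beta,m,q$, such that
\[
\kappa^*(r_\ell,m)=|S||A|-1.
\]
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:concave}
Suppose that Assumption~\ref{as:model} holds.
\begin{itemize}
\item[(i)] If $\overline r$ is concave, the exponent $(|S|-1)/2$ is attained by a deterministic algorithm. If $r$ does not depend on $\Lambda$, then $\kappa^*(r,0)=0$.
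\item[(ii)] Let $|S|\ge3$ and $m>0$, and assume SETH. Then, for every $A$,
\[
\kappa^*(r_0,m)=\frac{|S|-1}{2}.
\]
\end{itemize}
\end{theorem}

The next result shows that the jump at $m=0$ does not rely on shocks that the reference law excludes.

\begin{theorem}\label{thm:uniform}
Suppose that Assumption~\ref{as:model} and SETH hold, with $r=r_0$, $|S|\ge6$ and $m>0$. Then no exponent below $(|S|-4)/2$ is attainable, even on instances in which $\widehat p$ is uniform and the points of $E^0$ are equidistant.
\end{theorem}

\begin{remark}
The systemic-risk model of \cite[Section~3.2]{LNP26} has $|S|=|A|=3$, linear lifted dynamics and a concave lifted reward. For this model, Theorem~\ref{thm:concave}(i) replaces the exponent $8$ in \eqref{eq:table} by $1$. Under SETH, the exponent $1$ is optimal over concave models with these spaces, and $8$ is optimal without concavity. The epidemic models of \cite{LNP26} have nonlinear lifted dynamics, so our upper bounds do not cover them.
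\end{remark}

\begin{remark}
A simulator can be run from an explicit model, so the lower bounds also apply to the total running time of learning algorithms. They are not bounds on the number of samples. In the hard instances, $|E^0|$ grows like an arbitrarily small power of $1/\varepsilon$. We do not determine the exponent for a fixed set $E^0$, or for $|S|=2$.
\end{remark}

\section{From satisfiability to mean-field control}\label{sec:red}

Throughout this section, $n\ge3$, so $d\ge2$. We write $\uu_1,\dots,\uu_d$ for the standard basis of $\R^d$ and $|\cdot|$ for the Euclidean norm. Let $[t]\in\{1,\dots,d\}$ be the residue of $t$ modulo $d$, and put $Y:=2n|A|$.

\subsection{Summation games}

\begin{definition}
A \emph{summation game} consists of nonempty layers of nodes $V_1,\dots,V_k$ and arcs from each layer to the next. Every node outside $V_k$ has a successor. Each node $j$ has an affine \emph{increment} $f_j:\R^D\to\R$ with rational coefficients and $|f_j|\le1$ on $[0,Y]^D$. The increments in $V_1$ are constant.

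A register starts at $\sigma_0=0\in\R^d$. In round $t=1,\dots,k$, the planner chooses a control $y$. Nature then chooses $j_t\in V_t$, which must be a successor of $j_{t-1}$ if $t>1$, and
\[
\sigma_t:=\sigma_{t-1}+f_{j_t}(y)\uu_{[t]}.
\]
The planner maximizes $|\sigma_k|_\infty$ and nature minimizes it. We denote the value by $\val^-$ if the controls range over $[0,1]^D$, and by $\val^+$ if they range over $[0,Y]^D$.
\end{definition}

In the next two lemmas, $w\ge3$ and $\xi\in(0,1)$ are fixed. The number $k$ of layers and the implied constants depend on $w,\xi,n,|A|$, but not on the formula.

Both proofs split the $N$ variables into $g$ groups of equal size, where $g\ge w$ is a large constant. We add a bounded number of dummy variables to meet divisibility requirements. Every clause lies within some set $I$ of $w$ groups. We call a quantity \emph{small} if it is $O(2^{CN/g})$ with $C$ independent of $g$. Small quantities are $O(2^{\xi N})$ once $g$ is large enough.

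\begin{lemma}\label{lem:sum}
A $w$-CNF formula with $N$ variables can be transformed, in time $O(2^{\xi N})$, into a summation game with constant increments and a number $\zeta>0$ with $\zeta^{-1}=O(2^{(1/d+\xi)N})$. If the formula is satisfiable, then $\val^\pm=0$. Otherwise, $\val^\pm\ge\zeta$.
\end{lemma}

\begin{proof}
Let $d$ divide $g$, fix an integer $h\ge2/\xi$, and put $B:=2^{N/(gh)}$ and $\omega:=\binom{g-1}{w-1}$. Write an assignment of one group as $a\in\{0,\dots,B-1\}^h$, and let $\widehat a:=(a,|a|^2)$.

We form lists of vectors in $(\Z^{h+1})^g$. The list of a $w$-set $I$ has one vector for each assignment $(a_l^I)_{l\in I}$ satisfying all clauses within $I$. Its block $l$ is $\widehat a_l^I$ for $l\in I$, and zero otherwise. The list of a group $l$ has one vector for each assignment $a_l$, with $-\omega\widehat a_l$ in block $l$ and zero elsewhere. If a list is empty, the formula is unsatisfiable, and we output a trivial game of value $1$ with $\zeta=1$.

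A satisfying assignment selects one vector from each list so that the sum is zero. Conversely, every group lies in $\omega$ sets $I$, so a selection with sum zero satisfies
\[
\sum_{I\ni l}|a_l^I-a_l|^2=\omega|a_l|^2-2\omega|a_l|^2+\omega|a_l|^2=0\qquad\text{for all }l.
\]
The selected assignments are then consistent, and they satisfy the formula.

In each listed vector, and in the sum of each selection, the first $h$ entries of a block are less than $\omega B$ in absolute value. The last entry is less than $\omega hB^2$ in absolute value. Now, an integer vector with $|c_i|<B_i$ is zero if and only if $\sum_ic_iB_1\cdots B_{i-1}=0$, as one sees by reducing modulo $B_1$, dividing, and repeating. We use this linear map to pack $g/d$ blocks into each of $d$ integers. The packed vectors lie in $[-M,M]^d$, where
\[
M:=\big((\omega B)^h\,\omega hB^2\big)^{g/d}=O\big(2^{(1+2/h)N/d}\big).
\]

Represent each packed vector by a path of $d$ nodes whose increments are its coordinates divided by $M$. Join all paths of one list to all paths of the next, and set $\zeta:=1/M$. There are $\binom gw+g$ lists, each with at most $2^{wN/g}$ vectors, so the construction takes small time.
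\end{proof}

The second game spreads the assignment over all $\nu$ coordinates, although its register has only $d$.

\begin{lemma}\label{lem:crt}
Let $|A|\ge2$. A $w$-CNF formula with $N$ variables can be transformed, in time $O(2^{\xi N})$, into a summation game and a number $\zeta>0$ with $\zeta^{-1}=O(2^{(1/\nu+\xi)N})$. If the formula is satisfiable, then $\val^-\ge\zeta$. Otherwise, $\val^+\le\zeta/N$.
\end{lemma}

\begin{proof}
All distances in this proof refer to $|\cdot|_\infty$.

\emph{Step 1 (encoding).} Let $\nu$ divide $g$. By Bertrand's postulate there are primes $2^{N/g}<p_1<\dots<p_g\le2^{N/g+g}$, and they can be found in small time. Assign each group $l$ to an index $i(l)\in\{1,\dots,\nu\}$, with $g/\nu$ groups per index. A vector $\chi\in\Z^\nu$ encodes the assignment in which group $l$ receives the last $N/g$ binary digits of $\chi_{i(l)}\bmod p_l$. By the Chinese remainder theorem, every assignment has a code in $[0,M]^\nu$, where
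\[
M:=\max_i\prod_{l:\,i(l)=i}p_l=O(2^{N/\nu}).
\]
Write $\chi=(\chi',\chi'')\in\R^d\times\R^D$, and put $\overline P:=p_g^w$ and $\varsigma:=1/(10w\overline P)$.

\emph{Step 2 (checks).} A \emph{check} is a triple $(\phi,P,H)$. Here $\phi(\chi)$ is $\chi'$ plus a linear form in $\chi''$ times $\uu_1$, the number $P\le\overline P$ is a positive integer, and $H\subseteq\R^d$ is invariant under translation by $P\Z^d$.

The \emph{integrality checks} have $P=1$ and $H=\Z^d$. Their maps are $\chi\mapsto\chi'$ and $\chi\mapsto\chi'+\chi_i\uu_1$ for $d<i\le\nu$.

There is also one \emph{clause check} for each $w$-set $I$. Let $I':=\{l\in I:i(l)\le d\}$ and $I'':=I\setminus I'$, and put
\[
P:=\prod_{l\in I'}p_l,\qquad P'':=\prod_{l\in I''}p_l,\qquad
\phi(\chi):=\chi'+\uu_1\sum_{l\in I''}\frac{P}{p_l}\chi_{i(l)}.
\]
Let $H$ be the image under $\phi$ of the integer vectors whose assignments satisfy all clauses within $I$. It is invariant under $P\Z^d$, because translating $\chi'$ by this lattice does not change the groups in $I$.

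For $\chi\in\Z^\nu$, the vector $P''\phi(\chi)$ is integral. If $l\in I'$, its coordinate $i(l)$ is congruent to $P''\chi_{i(l)}$ modulo $p_l$. If $l\in I''$, its first coordinate is congruent to $(PP''/p_l)\chi_{i(l)}$ modulo $p_l$. Both multipliers are invertible modulo $p_l$. Thus $\phi(\chi)$ determines the assignment of every group in $I$. In particular,
\begin{equation}\label{eq:violate}
\dist(\phi(\chi),H)\ge1/P''\quad\text{if $\chi\in\Z^\nu$ violates a clause within $I$.}
\end{equation}

If the formula is satisfiable, some $\chi\in[0,M]^\nu$ has $\phi(\chi)\in H$ for every check. If it is unsatisfiable, we claim that every $\chi\in\R^\nu$ has $\dist(\phi(\chi),H)\ge2\varsigma$ for some check. Suppose that no integrality check has this property. Then $\chi$ is within $4\varsigma$ of an integer vector, which violates a clause within some $I$. By \eqref{eq:violate}, the check of $I$ satisfies
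\[
\dist(\phi(\chi),H)\ge\frac1{P''}-4\varsigma(1+wP)\ge10wP\varsigma-8wP\varsigma\ge2\varsigma,
\]
where we used $PP''\le\overline P$. This proves the claim.

\emph{Step 3 (targets).} A \emph{target} of a check is a point $c\in(\varsigma/N)\Z^d\cap[0,P)^d$ with $\dist(c,H)\ge\varsigma$. The integrality checks have targets. Define
\[
\operatorname{score}(\chi):=\min\dist\big(\phi(\chi),c+P\Z^d\big),
\]
where the minimum runs over all checks and their targets. The code of a satisfying assignment has score at least $\varsigma$. If the formula is unsatisfiable, every real $\chi$ has score at most $\varsigma/N$. To see this, take the check from Step~2, round $\phi(\chi)$ to $(\varsigma/N)\Z^d$, and reduce modulo $P\Z^d$, which is a sublattice. The resulting point is a target.

All targets can be listed in small time. Indeed, for a clause check, $H$ modulo $P\Z^d$ is found by letting the at most $d+w$ relevant coordinates of $\chi$ run through $\{0,\dots,PP''-1\}$.

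\emph{Step 4 (the game).} We first ignore the bound $|f_j|\le1$. Each of the first $2d$ layers has one node. Its increment is $0$ in the first $d$ layers and $My_1$ in the next $d$. The planner thereby writes a vector $\chi'$ into the register. In round $2d+1$, which acts on the first coordinate, the control defines $\chi'':=My$. Nature then selects a check and one of its targets $c$, and the increment turns the register into $\phi(\chi)$. All later nodes remember this selection and have constant increments.

After $d-1$ rounds with zero increments, $d$ rounds subtract $c$. Let $B$ be the least integer for which $B^g\ge(1+w\overline P)YM+2\overline P$. This number is small. There follow $g$ blocks of $d$ rounds. In each round of block $i=0,\dots,g-1$, nature subtracts $PB^i$ times an integer of its choice from $[-B,B]$. It can therefore subtract the nearest point of $P\Z^d$, and it can only subtract points of this lattice. Hence the best payoff for nature is $\operatorname{score}(\chi)$.

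The planner can choose any $\chi\in[0,M]^\nu$ for $\val^-$, and any $\chi\in[0,YM]^\nu$ for $\val^+$. All increments are bounded by an integer $M'=O(\overline P^2M)$. Divide them by $M'$ and set $\zeta:=\varsigma/M'$. Then $\zeta^{-1}$ is $M$ times a small quantity, and the game is built in small time.
\end{proof}

\subsection{Embedding a game into a population}
We identify $\mu\in\mathcal P(S)$ with $x=(\mu(s_i)-1/n)_{i\le d}$, and denote the set of these vectors by $X$. It lies in the unit ball. It contains the ball of radius $n^{-2}$, on which every state has mass at least $1/(2n)$. In these coordinates, the lift of $r_0$ is $x_1$.

Write $x(\Lambda)$ for the coordinates of $\Lambda_S$. Fix $a_0\in A$ and put
\[
y(\Lambda):=Y\big(\Lambda(s,a)\big)_{s\in S,\,a\ne a_0}\in[0,Y]^D.
\]
If $|x|\le n^{-2}$, then every $y\in[0,1]^D$ equals $y(\Lambda)$ for some $\Lambda$ with $x(\Lambda)=x$. Finally, every affine map $T:\mathcal P(S\times A)\to X$ comes from a kernel, whose row $(s,a)$ is $T(\delta_{(s,a)})$.

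\begin{proposition}\label{pro:embed}
Let $n\ge3$ and $m>0$, and let Assumption~\ref{as:model}(iii) hold. There are an affine function $\ell$, a law $\mu_0$ and a rational number $U_0$, depending only on $n,\beta,m,q$, with the following property. For every $k$ there are rational constants $c_0,c_1>0$ such that each summation game with $k$ layers and $K$ nodes gives rise to the models below, where $\eta:=c_0K^{-2}$ and $\pi$ is arbitrary.
\begin{itemize}
\item[(a)] If all increments are constant, there is a model with reward $r_0$ and action-independent kernels such that
\[
Q^*(\mu_0,\pi)=U_0+\eta^2\min|\sigma_k|^2,
\]
where the minimum runs over the plays of the game.
\item[(b)] There is a model with reward $r_\ell$ such that
\[
c_1\eta\val^-\le Q^*(\mu_0,\pi)-U_0\le\eta\val^+.
\]
\end{itemize}
In both models, $E^0$ consists of the origin and $O(K^3)$ standard basis vectors, and $\widehat p=\delta_0$. The kernels, $\ell$ and $\mu_0$ can be computed to $j$ bits in time polynomial in $j$ and the size of the game.
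\end{proposition}

\begin{proof}
Put $\theta:=\min\{m^q,1\}$ and $\gamma:=\beta\theta$. For the stated $E^0$ we have $W_q(p,\delta_0)^q=1-p(0)$. Hence, for every $f:E^0\to\R$,
\begin{equation}\label{eq:ball}
\min_{p\in\mathcal B}\sum_ep(e)f(e)=(1-\theta)f(0)+\theta\min_{e\in E^0}f(e).
\end{equation}

\emph{Step 1 (a potential).} Let
\[
U(x):=x_1-|x|^2,\qquad J\delta:=(\delta_2,\dots,\delta_d,-\delta_1).
\]
The matrix $J$ is orthogonal and $J^d=-\mathrm{Id}$. For a small $\tau>0$, put $\rho:=2\tau/\gamma$. For $\alpha,\alpha'\in[1,2]$, define
\[
z(\alpha,\alpha'):=\Big(\tau^2(\alpha'-\alpha/\gamma),\ -\tau\sqrt{\alpha'-\tau^2(\alpha'-\alpha/\gamma)^2},\ 0,\dots,0\Big).
\]
This point $z$ satisfies
\begin{equation}\label{eq:anchor}
|z|^2=\tau^2\alpha',\qquad \gamma U(z)=-\tau^2\alpha.
\end{equation}
Let $C_z$ be the matrix with rows $\uu_1-2z,\ -z/\tau,\ \uu_3,\dots,\uu_d$. Its first row is $\nabla U(z)$. As $\tau\to0$, it tends to $\operatorname{diag}(1,\sqrt{\alpha'},1,\dots,1)$, uniformly in $\alpha,\alpha'$. We fix a rational $\tau$, depending only on $n$ and $\gamma$, such that the radicand above is at least $1/2$ and
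\[
\|C_z\|\le2,\qquad\|C_z^{-1}\|\le2,\qquad 2\tau+8\rho\le\tfrac12n^{-2}.
\]

For $z=z(\alpha,\alpha')$ and $z'=z(\alpha',\alpha'')$, define
\begin{equation}\label{eq:T0}
T^0(x):=z'+\mathsf A(x-z),\qquad \mathsf A:=\rho C_{z'}^{-1}JC_z.
\end{equation}
Then $\|\mathsf A\|\le4\rho\le1/4$, and $|T^0|\le\frac12n^{-2}$ on $X$. By \eqref{eq:anchor}, $\gamma U(z')=-|z|^2$. The first row of $JC_z$ is $-z/\tau$, so $\gamma\nabla U(z')^\top\mathsf A=-2z^\top$. Expanding $U$ around $z'$ therefore gives
\begin{equation}\label{eq:penalty}
x_1+\gamma U(T^0(x))-U(x)=|x-z|^2-\gamma|\mathsf A(x-z)|^2\ge\tfrac12|x-z|^2.
\end{equation}

\emph{Step 2 (anchors and shocks).} Add to the graph of the game a source $o$ with arcs to all of $V_1$, a sink $\infty$ with arcs from all of $V_k$, and a loop at each of these two nodes. Set $\alpha_o:=1$ and $\alpha_\infty:=2$, and give the other nodes the distinct numbers $1+i/(K+1)$, $1\le i\le K$. The \emph{anchor} of an arc $(i,j)$ is $z(\alpha_i,\alpha_j)$.

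There is one shock $e\ne0$ for each pair of consecutive arcs $(i,j),(j,l)$ with $l\ne o$. We say that it \emph{leads} from the anchor $z$ of the first arc to the anchor $z'$ of the second, and we let $T_e^0$ be the map \eqref{eq:T0}. We also regard the origin as an anchor, and let the shock $0$ lead from it to itself, with $T^0_0:=0$. Then \eqref{eq:penalty} holds for this shock too, with $z=0$ and $\mathsf A=0$.

The functions $|x|^2$ and $\gamma U(x)$ are $3$-Lipschitz on the unit ball. By \eqref{eq:anchor}, distinct anchors are thus at distance at least $\Delta:=\tau^2/(3(K+1))$. Put
\[
\mu_0:=z(1,1),\qquad U_0:=U(\mu_0)=-\tau^2/\gamma,\qquad z_\infty:=z(2,2),\qquad \ell(x):=z_\infty\cdot(x-z_\infty).
\]
Every anchor $z\ne z_\infty$ has $|z|\le|z_\infty|$, so
\begin{equation}\label{eq:inactive}
\ell(z)=\tfrac12\big(|z|^2-|z_\infty|^2-|z-z_\infty|^2\big)\le-\tfrac12\Delta^2.
\end{equation}

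Let $R(x):=x_1$ in case (a), and $R(x):=x_1+\max\{\ell(x),0\}$ in case (b). This function is $2$-Lipschitz and equals $x_1$ at every anchor. Let $v^0$ be the bounded solution of $v^0=R+\gamma\min_ev^0\circ T_e^0$ on $X$. It is the infimum of the $\gamma$-discounted rewards over all sequences of shocks, and it is $3$-Lipschitz because $\|\mathsf A\|\le1/4$. Summing \eqref{eq:penalty} along such a sequence gives $v^0\ge U$. Some shock leads from every anchor, and following such shocks gives equality. Thus
\begin{equation}\label{eq:v0}
v^0\ge U\text{ on }X,\qquad v^0=U\text{ at all anchors}.
\end{equation}

\emph{Step 3 (perturbation).} From now on, implied constants depend only on $n,|A|,\gamma,k$. For $j\in V_t$, put
\[
b_j(y):=\eta f_j(y)(\rho J)^t\uu_{[t]},
\]
and put $b_\infty:=0$. Since $J^t\uu_{[t]}=\pm\uu_d$ and $d\ge2$, the first coordinate of $b_j$ is zero.

Let $z$ be the anchor of an arc $(i,j)$. In case (a), if $j\in V_t$, then $b_j$ is constant and we define
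\[
h_z(\delta):=(\gamma\rho^2)^{-t}\big(2b_j\cdot\delta-|b_j|^2\big).
\]
In all other cases, let $h_z:=0$. The affine map
\[
\psi_z(\delta):=z+C_z^{-1}\delta+h_z(\delta)\uu_1
\]
is invertible for small $c_0$, since the coefficients of $h_z$ are $O(\eta)$.

We now define the model. Put $T_0:=0$. For the shock $e$ given by $(i,j),(j,l)$, which leads from $z$ to $z'$, put
\[
T_e(\Lambda):=\psi_{z'}\Big(\rho J\psi_z^{-1}\big(x(\Lambda)\big)+b_l\big(y(\Lambda)\big)\Big).
\]
These maps are affine, and
\begin{equation}\label{eq:close}
T_e(\Lambda)=T_e^0(x(\Lambda))+O(\eta)\quad\text{uniformly in $e$ and $\Lambda$}.
\end{equation}
For small $c_0$ they take values in the ball of radius $n^{-2}$, and so they define kernels. Each entry requires a bounded number of arithmetic operations, square roots and inversions of well-conditioned matrices. This proves the claim on computation.

\emph{Step 4 (legal plays).} Start at $x^0=z^0=\mu_0$. Call a sequence of shocks \emph{legal} if the first leads from $z^0$ to some anchor $z^1$, the second from $z^1$ to some $z^2$, and so on. Legal sequences correspond to paths $j_1,\dots,j_k,\infty,\infty,\dots$, and $z^t=z_\infty$ exactly when $t\ge k+2$.

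Let the planner use the laws $\Lambda_0,\Lambda_1,\dots$, and let $\sigma_t$ be the register produced by the controls $y(\Lambda_{t-1})$. Put $\sigma_t:=\sigma_k$ for $t>k$. By induction, the population at time $t$ is
\[
x^t=\psi_{z^t}(\delta^t),\qquad \delta^t:=\eta(\rho J)^t\sigma_t.
\]
In particular, $x^t=z^t+O(\eta)$.

The vector $\uu_1$ is the first row of $C_z$ minus $\gamma\rho$ times the second. Also, $\delta_1^{t+1}=\rho\delta_2^t$, because the shifts $b_j$ have first coordinate zero. Together with \eqref{eq:penalty} at $x=z^t$, this yields
\[
x_1^t=\big(U(z^t)-\gamma U(z^{t+1})\big)+\big(\delta_1^t-\gamma\delta_1^{t+1}\big)+h_{z^t}(\delta^t).
\]
After multiplication by $\gamma^t$ and summation over $t\ge0$, the first two brackets contribute $U_0+\delta^0_1=U_0$. In case (a), for $1\le t\le k$,
\[
\gamma^th_{z^t}(\delta^t)=\rho^{-2t}\big(|\delta^t|^2-|\delta^t-b_{j_t}|^2\big)=\eta^2\big(|\sigma_t|^2-|\sigma_{t-1}|^2\big).
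\]
In case (b), \eqref{eq:inactive} shows that $\ell(x^t)<0$ for $t<k+2$ if $c_0$ is small. For $t\ge k+2$, we have $\ell(x^t)=-\tau\delta_2^t$. Therefore
\begin{equation}\label{eq:total}
\sum_{t\ge0}\gamma^tR(x^t)=U_0+
\begin{cases}\eta^2|\sigma_k|^2&\text{in case (a)},\\ \eta\,\Phi(\sigma_k)&\text{in case (b)},\end{cases}
\end{equation}
where
\[
\Phi(\sigma):=\tau\sum_{t\ge k+2}(2\tau)^t\max\{-(J^t\sigma)_2,0\}.
\]
Over any $2d$ consecutive times, $(J^t\sigma)_2$ runs through all coordinates of $\sigma$ with both signs. Hence
\begin{equation}\label{eq:norm}
c_1|\sigma|_\infty\le\Phi(\sigma)\le|\sigma|_\infty,\qquad c_1:=\tau(2\tau)^{k+2+2d}.
\end{equation}

\emph{Step 5 (nature plays legally).} Let $v$ be the continuous solution of
\begin{equation}\label{eq:v}
v(x)=R(x)+\gamma\max_{\Lambda:\,x(\Lambda)=x}\ \min_ev(T_e(\Lambda)).
\end{equation}
By \eqref{eq:close} and the Lipschitz continuity of $v^0$, we have $\|v-v^0\|_\infty\le\gamma\|v-v^0\|_\infty+O(\eta)$. So $v=v^0+O(\eta)$.

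Suppose that $x(\Lambda)$ is a point $x^t$ of a legal play and $z=z^t$, or that $x(\Lambda)=z=0$. Then $v(T_e(\Lambda))=v^0(T_e^0(z))+O(\eta)$ for all $e$. By \eqref{eq:penalty} and \eqref{eq:v0},
\[
\gamma v^0(T_e^0(z))
\begin{cases}=-|z|^2&\text{if $e$ leads from $z$},\\ \ge-|z|^2+\Delta^2/2&\text{otherwise}.\end{cases}
\]
Since $\eta=c_0K^{-2}$ and $\Delta\ge\tau^2/(6K)$, we can fix $c_0$, independently of the game, so small that the minimum in \eqref{eq:v} is attained only at shocks leading from $z$.

For $z=0$, this gives $v(0)=\gamma v(0)$, so $v(0)=0$. By \eqref{eq:ball} and $T_0=0$, equation \eqref{eq:v} then reads $v=\mathcal Tv$. Thus $v=v^*$. The shocks leading from $\mu_0$ do not depend on the actions, because the increments in $V_1$ are constant. Hence $Q^*(\mu_0,\pi)=v(\mu_0)$ for every $\pi$.

Finally, iterate \eqref{eq:v} from $\mu_0$. Only legal shocks matter, and after $k$ steps the legal shock is unique and independent of the actions. So $v(\mu_0)$ is the value of the $k$-round game with payoff \eqref{eq:total}. In each round, the set of available controls $y(\Lambda)$ contains $[0,1]^D$ and lies in $[0,Y]^D$. This proves (a), and (b) follows from \eqref{eq:norm}.
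\end{proof}

\section{Proofs of the main theorems}\label{sec:proof}

\subsection{Proof of the lower bounds in Theorems~\ref{thm:threshold} and~\ref{thm:concave}}\label{sec:lower}
Fix $w$ and $\xi$, and consider a $w$-CNF formula with $N$ variables, where $N$ is large. We apply Proposition~\ref{pro:embed} in one of three ways.
\begin{itemize}
\item For $r_0$, use part (a) and Lemma~\ref{lem:sum}. Then $Q^*(\mu_0,\pi)-U_0$ is zero if the formula is satisfiable, and at least $\eta^2\zeta^2$ otherwise. Put $\kappa_0:=d/2$.
\item For $r_\ell$ and $|A|=1$, use part (b) and Lemma~\ref{lem:sum}. The difference is zero if the formula is satisfiable, and at least $c_1\eta\zeta$ otherwise. Put $\kappa_0:=d=\nu$.
\item For $r_\ell$ and $|A|\ge2$, use part (b) and Lemma~\ref{lem:crt}. The difference is at least $c_1\eta\zeta$ if the formula is satisfiable, and at most $\eta\zeta/N\le c_1\eta\zeta/2$ otherwise. Put $\kappa_0:=\nu$.
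\end{itemize}
In each case, let $\varepsilon$ be one fifth of the gap between the two bounds. By Lemma~\ref{lem:reg}, we can round the kernels and $\mu_0$ to rational laws with $O(\log(1/\varepsilon))$ bits per entry while changing the value by at most $\varepsilon$. An $\varepsilon$-approximation for the rounded instance then decides satisfiability.

The game has size $O(2^{\xi N})$. Hence there is a constant $C'$, independent of $w$ and $\xi$, such that the instance is built in time $O(2^{C'\xi N})$ and
\[
\len=O(2^{C'\xi N}),\qquad \varepsilon^{-1}=O\big(2^{(1/\kappa_0+C'\xi)N}\big).
\]
Suppose that some algorithm runs in time $O(\len^C\varepsilon^{-\kappa})$ with $\kappa<\kappa_0$ and $C\ge1$. It then decides satisfiability in time
\[
O\big(2^{(\kappa/\kappa_0+(C+\kappa)C'\xi)N}\big).
\]
Choose $\xi$ so that $\kappa/\kappa_0+(C+\kappa)C'\xi<1$. This choice does not depend on $w$, which contradicts SETH.\qed

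\subsection{Proof of Theorem~\ref{thm:uniform}}
Apply Lemma~\ref{lem:sum} and Proposition~\ref{pro:embed}(a) with an auxiliary space of $|S|-3$ states, whose dimension is $d':=|S|-4\ge2$. The maps $T_e$ then depend only on $x$. Let $e_\infty$ be the shock leading from $z_\infty$ to itself, and put $\Delta':=\eta^2\zeta^2/2$.

For a finite sequence of shocks $\mathbf e=(e_1,\dots,e_t)$, let $x^0=\mu_0,x^1,\dots$ be the trajectory along $\mathbf e$ followed by $e_\infty$ forever, and define
\[
F(\mathbf e):=\sum_{i\ge0}\gamma^ix_1^i-U_0-\Delta'.
\]
By \eqref{eq:v}, the sum is at least $v(\mu_0)$. So $F\ge\Delta'$ on all sequences if the formula is unsatisfiable. If it is satisfiable, then $F(\mathbf e^*)=-\Delta'$ for some sequence $\mathbf e^*$ of length $k+2$, by \eqref{eq:total}.

The vector
\[
\Xi_t:=\Big(\gamma^t,\ \gamma^tx^t,\ \sum_{i<t}\gamma^ix_1^i-U_0-\Delta'\Big)\in\R^{d'+2}
\]
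obeys a linear recursion $\Xi_t=B_{e_t}\Xi_{t-1}$. Since $T_{e_\infty}$ is an affine $1/4$-contraction, we have $F(\mathbf e)=\lambda\cdot\Xi_t$ for a fixed vector $\lambda$. The norms of $B_e$, $\lambda$ and $\Xi_0$ are bounded independently of the formula.

Put $\theta':=\min\{(m/\sqrt2)^q,1\}$. Add a new shock $\star$, and further new shocks until there are at least $1/\theta'$ in total. Set $B_e:=0$ for all new shocks. Identify the shocks with a standard basis, and let $\widehat p$ be uniform. Then $\mathcal B$ is the total-variation ball of radius $\theta'$.

The laws on $S$ have coordinates $(x_1,x')\in\R\times\R^{d'+2}$. For a small constant $c>0$, the maps
\[
(x_1,x')\longmapsto c\big(\mathbf 1_{\{e=\star\}}\lambda\cdot x',\ B_ex'\big)
\]
send $X$ into itself, and so they define action-independent kernels. Start at $(0,c\,\Xi_0)$. The lifted reward is $c^{t+2}F(\mathbf e)$ at time $t+1$ if the history consists of a sequence $\mathbf e$ of $t$ old shocks followed by $\star$. In all other cases it is zero.

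By iterating the Bellman equation, the value is the infimum of the expected $\beta$-discounted reward over history-dependent choices of laws in $\mathcal B$. It is therefore nonnegative if the formula is unsatisfiable.

For every $e$, the ball $\mathcal B$ contains a law with $p(e)\ge\theta'$ that also satisfies $p(\star)=0$ if $e\ne\star$. To obtain it, move as much mass as allowed to $e$, beginning with the mass of $\star$. If the formula is satisfiable, nature uses these laws to aim at $\mathbf e^*$ followed by $\star$, and avoids $\star$ after every other history. The value is then at most $-(\beta\theta')^{k+3}c^{k+4}\Delta'$. The gap is a constant times $\eta^2\zeta^2$, so the argument of Section~\ref{sec:lower} applies with $\kappa_0=d'/2$.\qed

\subsection{Proof of the upper bound in Theorem~\ref{thm:threshold}}\label{sec:grid}
A worst-case expectation over $\mathcal B$ is a linear program over transport plans with first marginal $\widehat p$. If the costs $|e-e'|^q$ are irrational, replace them by rational upper bounds with relative error $\delta$. Mixing a feasible plan with the diagonal plan, with weight $\delta$, makes it feasible for the new costs. Thus the worst-case expectation of a bounded function can be computed within $O(\delta)$ in time polynomial in the size of the data and $\log(1/\delta)$.

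Let $h=2^{-j}$. As in \cite{LNP26}, tabulate the $O(h^{-\nu})$ pairs $(\mu,\pi)$ whose probabilities are multiples of $h$. Iterate \eqref{eq:Q} on this table, starting from zero, rounding next states to the grid and working to precision $h$. The maximum over $\pi'$ is computed once per grid state and sweep. By Lemma~\ref{lem:reg}, the largest error after $t$ sweeps satisfies $\mathcal E_{t+1}\le\beta\mathcal E_t+O(h)$. It is $O(h)$ after $O(j)$ sweeps. Rounding the queried pair adds $O(h)$, so it suffices to take $h$ of order $\varepsilon$.\qed

\subsection{Proof of the upper bounds in Theorem~\ref{thm:concave}}
We need to maximize concave functions from inexact values. The error may grow only by a factor close to $1$, since otherwise the iteration would no longer contract.

\begin{lemma}\label{lem:search}
Fix $\vartheta>1$ and a rational cube or the standard simplex in $\R^{d'}$. For every $j\ge1$ there is a procedure that evaluates a function $\widetilde f$ at $O(j^{d'})$ rational points of this set, each of $O(j)$ bits, and has the following property. If $|\widetilde f-f|\le\delta$ for a continuous concave function $f$ of oscillation at most $B$, then the output is within $\vartheta^{d'}(\delta+2d'B2^{-j})$ of $\max f$.
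\end{lemma}

\begin{proof}
Choose an integer $\Gamma>4$ with $1+8/(\Gamma-4)\le\vartheta$. First let the domain be an interval $I_0$. In round $i=0,\dots,j$, evaluate $\widetilde f$ at $\Gamma+1$ equally spaced points of $I_i$, including its endpoints. Let $x_i$ be the best of them, and put $I_{i+1}:=\{x\in I_i:|x-x_i|\le|I_i|/4\}$. Output the largest value seen. It is at most $\max f+\delta$.

Let $x^*$ maximize $f$. If $x^*\in I_j$, take the endpoint $x$ of $I_j$ on the side of $x^*$ where $I_0$ is longer. Since $|I_j|\le2^{-j}|I_0|$, concavity gives $f(x^*)-f(x)\le2B2^{-j}$. Otherwise, $x^*\in I_i\setminus I_{i+1}$ for some $i<j$. Let $x$ be the point of round $i$ between $x_i$ and $x^*$ that is nearest to $x^*$. By concavity and the choice of $x_i$,
\[
f(x^*)-f(x)\le\frac4\Gamma\big(f(x^*)-f(x_i)\big)\le\frac4\Gamma\big(f(x^*)-f(x)+2\delta\big).
\]
Thus $f(x^*)-f(x)\le(\vartheta-1)\delta$. In both cases, the error of the output is at most $\vartheta\delta+2B2^{-j}$.

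In higher dimension, the maximum over all coordinates but the first is a concave function of the first coordinate. It attains its maximum and has oscillation at most $B$, which is all that was used above. Evaluate it recursively and apply induction.
\end{proof}

Now let $\overline r$ be concave, and use the coordinates $x\in X$ of Section~\ref{sec:red}.

\emph{Step 1 (a smooth transform).} For $\lambda\in\R^d$, put
\begin{equation}\label{eq:W}
W^*(\lambda):=\max_{x\in X}\big\{v^*(x)+\lambda\cdot x-\tfrac12|x|^2\big\}
=\max_{\Lambda}\big\{G^*(\Lambda)+\lambda\cdot x(\Lambda)-\tfrac12|x(\Lambda)|^2\big\}.
\end{equation}
By Lemma~\ref{lem:reg}, $W^*$ is the conjugate of a $1$-strongly convex function. It is therefore convex with a $1$-Lipschitz gradient, and multilinear interpolation on a grid of mesh $h$ reproduces it within $dh^2/8$.

Let the integer $L'$ bound the Euclidean Lipschitz constant of $v^*$, and put $\mathcal C:=[-L'-1,L'+1]^d$. At each $x\in X$, the function $v^*$ has a supergradient $g$ with $|g|\le L'$. For $\lambda=x-g\in\mathcal C$, the first maximum in \eqref{eq:W} is attained at $x$. Hence
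\begin{equation}\label{eq:inv}
v^*(x)=\tfrac12|x|^2-\max_{\lambda\in\mathcal C}\{\lambda\cdot x-W^*(\lambda)\}.
\end{equation}
The maximization over $\Lambda$ in \eqref{eq:W} and that over $\lambda$ in \eqref{eq:inv} are concave problems, of dimensions $\nu$ and $d$. Their oscillations are bounded independently of the instance.

\emph{Step 2 (iteration).} Fix $\vartheta>1$ with $\beta\vartheta^{d+\nu}<1$, and let $h=2^{-j}$. We use Lemma~\ref{lem:search} with $2j$ in place of $j$. We store a table $W_t$ on $h\Z^d\cap\mathcal C$, starting from $W_0=0$, and denote by $\mathcal E_t$ its largest deviation from $W^*$.

Insert the interpolant of $W_t$ into \eqref{eq:inv} and apply Lemma~\ref{lem:search}. This evaluates $v^*$ at any rational point with error at most $\vartheta^d\mathcal E_t+O(h^2)$. Doing so at the points $\Lambda P_e$ and solving the linear program of Section~\ref{sec:grid} evaluates $G^*(\Lambda)$ with error at most $\beta\vartheta^d\mathcal E_t+O(h^2)$. For each grid point $\lambda$, we apply Lemma~\ref{lem:search} to \eqref{eq:W} with these evaluations, and round the output to a multiple of $h^2$. This defines $W_{t+1}(\lambda)$, and
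\[
\mathcal E_{t+1}\le\beta\vartheta^{d+\nu}\mathcal E_t+O(h^2).
\]

After $O(j)$ sweeps, $\mathcal E_t=O(h^2)$. One more evaluation of $G^*$ gives $Q^*(\mu,\pi)$ within $O(h^2)$. The table has $O(h^{-d})$ entries of $O(j)$ bits, and each update takes time polynomial in $\len$ and $j$. Taking $h$ of order $\sqrt\varepsilon$ gives the exponent $d/2$.

\emph{Step 3 (no uncertainty).} Let $m=0$ and $r=r(s,a)$. Let $V$ be the optimal value of the finite Markov decision process with reward $r$ and kernel $\sum_e\widehat p(e)P_e$. The linear function $\mu\mapsto\sum_s\mu(s)V(s)$ is a fixed point of $\mathcal T$, and so it equals $v^*$. Value iteration computes $V$ within $\varepsilon$ in $O(1+\log(1/\varepsilon))$ steps. Hence $\kappa^*(r,0)=0$.\qed

\begin{thebibliography}{99}
\bibitem{ABHS} A.~Abboud, K.~Bringmann, D.~Hermelin, and D.~Shabtay. SETH-based lower bounds for Subset Sum and Bicriteria Path. \emph{ACM Trans. Algorithms}, 18(1), 2022.
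\bibitem{AFM} S.~Arya, G.~D. da Fonseca, and D.~M. Mount. Optimal approximate polytope membership. In \emph{Proc. SODA}, 2017.
\bibitem{Beh} F.~A. Behrend. On sets of integers which contain no three terms in arithmetical progression. \emph{Proc. Natl. Acad. Sci. USA}, 32, 1946.
\bibitem{CLT} R.~Carmona, M.~Lauri\`ere, and Z.~Tan. Model-free mean-field reinforcement learning: mean-field MDP and mean-field Q-learning. \emph{Ann. Appl. Probab.}, 33, 2023.
\bibitem{CT} C.-S. Chow and J.~N. Tsitsiklis. The complexity of dynamic programming. \emph{J. Complexity}, 5, 1989.
\bibitem{Dud} R.~M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory}, 10, 1974.
\bibitem{GMQ} S.~Gaubert, W.~McEneaney, and Z.~Qu. Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms. In \emph{Proc. IEEE CDC}, 2011.
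\bibitem{IP} R.~Impagliazzo and R.~Paturi. On the complexity of $k$-SAT. \emph{J. Comput. System Sci.}, 62, 2001.
\bibitem{LNP25} M.~Lauri\`ere, A.~Neufeld, and K.~Park. Robust mean-field control under common noise uncertainty. arXiv:2511.04515, 2025.
\bibitem{LNP26} M.~Lauri\`ere, A.~Neufeld, and K.~Park. Robust $Q$-learning for mean-field control under Wasserstein uncertainty in common noise. arXiv:2606.20356, 2026.
\bibitem{MHC} O.~Madani, S.~Hanks, and A.~Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. \emph{Artificial Intelligence}, 147, 2003.
\bibitem{Mor} J.-J. Moreau. Proximit\'e et dualit\'e dans un espace hilbertien. \emph{Bull. Soc. Math. France}, 93, 1965.
\bibitem{MP} M.~Motte and H.~Pham. Mean-field Markov decision processes with common noise and open-loop controls. \emph{Ann. Appl. Probab.}, 32, 2022.
\bibitem{NHR} A.~Y. Ng, D.~Harada, and S.~Russell. Policy invariance under reward transformations: theory and application to reward shaping. In \emph{Proc. ICML}, 1999.
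\bibitem{PT} C.~H. Papadimitriou and J.~N. Tsitsiklis. The complexity of Markov decision processes. \emph{Math. Oper. Res.}, 12, 1987.
\bibitem{Rote} G.~Rote. Probabilistic finite automaton emptiness is undecidable. arXiv:2405.03035, 2024.
\bibitem{SM} L.~J. Stockmeyer and A.~R. Meyer. Word problems requiring exponential time. In \emph{Proc. STOC}, 1973.
\bibitem{Tur} P.~Turakainen. Generalized automata and stochastic languages. \emph{Proc. Amer. Math. Soc.}, 21, 1969.
\bibitem{WKR} W.~Wiesemann, D.~Kuhn, and B.~Rustem. Robust Markov decision processes. \emph{Math. Oper. Res.}, 38, 2013.
\bibitem{ZS} S.~Zhang and X.~A. Sun. Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. \emph{Math. Program.}, 196, 2022.
\end{thebibliography}

\end{document}
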